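# On the number of subgradients in a sufficient condition for strict efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract** Durea proved that a point of a closed convex set is a strict local minimum of order one when finitely many translates of the normal cone by Fréchet subgradients cover a ball around the origin. We determine how far finiteness can be relaxed if one asks for strictness with some positive constant. In every infinite dimensional Hilbert space, and in $L_p[0,1]$ for $1\le p<\infty$, the exact threshold is $\operatorname{cof}(\mathcal N)$, the cofinality of the ideal of Lebesgue null sets. The criterion holds for all smaller families, and it fails for a family of this size, with a Lipschitz objective and a compact convex constraint. Its validity in these spaces for $\aleph_1$ subgradients is therefore independent of ZFC. In an arbitrary Banach space the criterion holds below the cofinality of the meager ideal. The threshold equals the continuum in the Lorentz space $\ell_{2,1}$ and is consistently smaller than $\operatorname{cof}(\mathcal N)$ in Tsirelson's space. Vector problems have the same thresholds, for solid and non-solid ordering cones.

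**Keywords** Strict efficiency · Sharp minimum · Fréchet subdifferential · Weakly null sequence · Cardinal characteristics

**Mathematics Subject Classification (2020)** 49J52 · 90C29 · 46B20 · 03E17

## 1 Introduction

Strict local solutions of order one, also called sharp minima, are the points from which the objective grows at least linearly. In finite dimensions they admit first-order characterizations [13]. Durea [5] studied them in infinite dimensions. For a Lipschitz function on an Asplund space, he showed that at such a point the sum of the basic subdifferential and the normal cone contains a ball around the origin. He also gave a partial converse [5, Proposition 3.12]: if the constraint set is convex and the ball is covered by using only *finitely many* Fréchet subgradients, then the point is a strict local solution. Later sufficient conditions for nonconvex functions assume that balls of subgradients are compact (Uderzo [12, Proposition 8]) or that the subgradient inequalities hold globally (Domínguez Corella [4, Theorem 2.2]).

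We ask how many subgradients can be allowed in Durea's criterion, with no compactness or uniformity assumption. The growth constant is lost already for countable families (Example 3.13), but strictness itself survives. In infinite dimensional Hilbert spaces it survives exactly for the families of cardinality less than $\operatorname{cof}(\mathcal N)$. More generally, we compute the threshold in every infinite dimensional Asplund space with the weak Banach–Saks property, and so in all the uniformly convex ones (Corollary 3.11). For arbitrary Banach spaces we prove the lower bound $\operatorname{cof}(\mathcal M)$, the cofinality of the meager ideal (Theorem 3.6), and we show that ZFC cannot raise it to $\operatorname{cof}(\mathcal N)$ (Theorem 3.15).

The closest set-theoretic result we know is that the ordered set $\ell_1$ has cofinality $\operatorname{cof}(\mathcal N)$, which comes from work of Bartoszyński and Fremlin [2,7]. It counts the translates of one particular cone, and our upper bound adapts its proof. Coverings by translates of general nowhere dense sets were studied by Miller and Steprāns [10]. Our lower bounds must hold for all objectives and all convex constraints, so no lattice structure is available. We derive them from the combinatorics of weakly null sequences, using ordinal ranks in the spirit of Alspach and Argyros [1].

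Section 2 collects the tools. In Section 3 we reduce the scalar problem to a question on weakly null sequences, prove the lower bounds and construct the examples. Section 4 transfers the results to vector optimization.

## 2 Preliminaries

Throughout, $X$ is a real Banach space, $U_{X^*}$ is the closed unit ball of its dual, and $d_M$ is the distance function to a set $M$. We write $\mathbb N=\{1,2,\dots\}$, $|A|$ for the cardinality of $A$, and $\mathfrak c=|\mathbb R|$. For a convex set $S\ni\bar x$ and a function $f:X\to\mathbb R$, the normal cone and the Fréchet subdifferential are

$$N(S,\bar x)=\{x^*\in X^*\mid x^*(x-\bar x)\le0,\ \forall x\in S\},$$

$$\hat\partial f(\bar x)=\Big\{x^*\in X^*\ \Big|\ \liminf_{x\to\bar x}\frac{f(x)-f(\bar x)-x^*(x-\bar x)}{\|x-\bar x\|}\ge0\Big\}.$$

Let $\mathcal W(X)$ be the set of weakly null sequences of unit vectors in $X$. A convex cone $P$ is *normal* with constant $C$ if $\|x\|\le C\|y\|$ whenever $x,\,y-x\in P$. The space $X$ has the *weak Banach–Saks property* if every weakly null sequence has a subsequence whose Cesàro means converge in norm. Uniformly convex spaces and $c_0$ have this property, and so does $L_1[0,1]$ by [11]. We use the following facts.

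- Every member of $\mathcal W(X)$ has a basic subsequence. If $X$ has a basis, this subsequence can be chosen equivalent to a normalized block basis [8, Section 1.a].
- Separable subspaces of an Asplund space have separable duals. By Rosenthal's $\ell_1$ theorem [8, Section 2.e], it follows that $\mathcal W(X)\ne\emptyset$ if $X$ is Asplund and infinite dimensional.
- Every bounded sequence has a subsequence such that either all of its subsequences have norm convergent Cesàro means, or none has (Erdős and Magidor [6]).

The cardinal $\operatorname{cof}(\mathcal N)$ is the least size of a family of Lebesgue null subsets of $\mathbb R$ such that every null set is contained in one of them. The cardinal $\operatorname{cof}(\mathcal M)$ is defined in the same way for meager sets. One has

$$\aleph_1\le\operatorname{cof}(\mathcal M)\le\operatorname{cof}(\mathcal N)\le\mathfrak c.$$

Each of these inequalities is consistently strict, and Martin's axiom implies $\operatorname{cof}(\mathcal M)=\mathfrak c$ (see [2]). All consistency statements are relative to the consistency of ZFC.

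A sequence $\sigma=(\sigma(k))$ of finite subsets of $\mathbb N$ *captures* $g\in\mathbb N^{\mathbb N}$ if $g(k)\in\sigma(k)$ for all large $k$. It is a *slalom* if $|\sigma(k)|\le k$ for every $k$. The following characterizations are due to Bartoszyński and Fremlin.

**Theorem 2.1** [2, Sections 2.2–2.4]

(i) *$\operatorname{cof}(\mathcal N)$ is the least size of a set of slaloms such that each $g\in\mathbb N^{\mathbb N}$ is captured by one of them.*

(ii) *$\operatorname{cof}(\mathcal M)=\max\{\mathfrak d,\operatorname{non}(\mathcal M)\}$. Here $\mathfrak d$ is the least size of a subset of $\mathbb N^{\mathbb N}$ containing a pointwise majorant of each $g\in\mathbb N^{\mathbb N}$, and $\operatorname{non}(\mathcal M)$ is the least size of a subset containing, for each $g$, a function that agrees with $g$ infinitely often.*

## 3 Scalar case

Let $f:X\to\mathbb R$ and let $S\subset X$ be closed and convex. Consider the problem

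$$(P_S)\qquad\min f(x),\quad x\in S.$$

A point $\bar x\in S$ is a *strict local solution of constant* $\nu>0$ if $f(x)-f(\bar x)\ge\nu\|x-\bar x\|$ for all $x\in S$ near $\bar x$. It is a *strict local solution* if this holds for some $\nu>0$. The condition we study is

$$\mu U_{X^*}\subset A+N(S,\bar x),\qquad A\subset\hat\partial f(\bar x),\qquad\mu>0.\tag{1}$$

**Proposition 3.1** [5, Proposition 3.12] *If (1) holds with $A$ finite, then $\bar x$ is a strict local solution of every constant $\nu\in(0,\mu)$.*

**Definition 3.2** The *threshold* $\kappa(X)$ is the least cardinality of a set $A$ such that, for some $f,S,\bar x,\mu$ as above, (1) holds and $\bar x$ is not a strict local solution of $(P_S)$. If there is no such set, we put $\kappa(X)=\infty$.

Thus (1) is a sufficient condition whenever $|A|<\kappa(X)$. For a sequence $u=(u_n)$ of unit vectors, put

$$M_u=\{0\}\cup\{u_n/n\mid n\in\mathbb N\},\qquad S_u=\operatorname{cl}\operatorname{conv}M_u,\qquad N_u=\{x^*\mid x^*(u_n)\le0,\ \forall n\}.$$

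The set $S_u$ is compact and $N(S_u,0)=N_u$. Let $\lambda(u)$ be the least size of a set $D$ with $X^*=D+N_u$. Equivalently, $\lambda(u)$ is the cofinality of $\{(x^*(u_n))_n\mid x^*\in X^*\}$ in the coordinatewise order. Hence $\lambda(u)\le\mathfrak c$, passing to a subsequence does not increase $\lambda$, and equivalent basic sequences have the same $\lambda$.

**Lemma 3.3** *One has $\kappa(X)=\min\{\lambda(u)\mid u\in\mathcal W(X)\}$, where $\min\emptyset=\infty$.*

*Proof* Suppose that (1) holds and $\bar x$ is not a strict local solution. Then $A$ is infinite by Proposition 3.1. There are $x_n\in S\setminus\{\bar x\}$ with $x_n\to\bar x$ and $f(x_n)-f(\bar x)<n^{-1}\|x_n-\bar x\|$. Put $u_n=(x_n-\bar x)/\|x_n-\bar x\|$. Then $\limsup a(u_n)\le0$ for every $a\in A$, and $N(S,\bar x)\subset N_u$. By (1),

$$X^*=\bigcup_{m\in\mathbb N}mA+N_u.$$

It follows that $\limsup x^*(u_n)\le0$ for every $x^*\in X^*$. So $u\in\mathcal W(X)$ and $\lambda(u)\le|A|$.

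Conversely, let $u\in\mathcal W(X)$ and $X^*=D+N_u$. Define $f(x)=-\|x\|^2$ on $M_u$ and $f(x)=1$ elsewhere. Since $u$ is weakly null, $\hat\partial f(0)=X^*$. Thus (1) holds with $S=S_u$, $\bar x=0$ and $A=D$, while $f(u_n/n)<f(0)$ for all $n$. □

In particular, $\lambda(u)$ is infinite for every $u\in\mathcal W(X)$.

### 3.1 The case of general Banach spaces

Call a nonempty family $\mathcal F$ of finite subsets of $\mathbb N$ *compact* if it is closed under taking subsets and no infinite set has all of its finite subsets in $\mathcal F$. For $u\in\mathcal W(X)$ and $k\in\mathbb N$, define

$$\mathcal F_k=\{F\subset\mathbb N\text{ finite}\mid\exists y^*\in U_{X^*},\ \forall n\in F,\ y^*(u_n)\ge4^{-k}\}.$$

This family is compact. Otherwise the weak* compactness of $U_{X^*}$ would give a functional that is at least $4^{-k}$ on infinitely many $u_n$.

**Lemma 3.4** *Let $u\in\mathcal W(X)$ be basic. There is a set $\Sigma\subset\prod_k\mathcal F_k$ with $|\Sigma|\le\lambda(u)$ such that every $g\in\mathbb N^{\mathbb N}$ is captured by a member of $\Sigma$.*

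*Proof* Let $X^*=D+N_u$ with $|D|=\lambda(u)$. For $a\in D$, put $\sigma_a(k)=\{n\mid a(u_n)\ge2^{-k}\}$ if $\|a\|\le2^k$, and $\sigma_a(k)=\emptyset$ otherwise. Then $\sigma_a(k)\in\mathcal F_k$.

Let $(u_n^*)\subset X^*$ be a bounded sequence biorthogonal to $(u_n)$. Given $g$, put $x^*=\sum_k2^{-k}u^*_{g(k)}$ and take $a\in D$ with $x^*-a\in N_u$. Then $a(u_{g(k)})\ge x^*(u_{g(k)})\ge2^{-k}$ for all $k$, so $\sigma_a$ captures $g$. □

The sets in $\mathcal F_k$ may be arbitrarily large, so Theorem 2.1(i) does not apply. The next lemma encodes a sequence $x$ by an integer in such a way that any member of a compact family containing the code lets us guess one term of $x$. Intervals of indices are understood as sets of integers. For $b\in\mathbb N^{\mathbb N}$, write $\Pi_b=\prod_i\{1,\dots,b(i)\}$.

**Lemma 3.5** *Let $\mathcal F$ be compact, $b\in\mathbb N^{\mathbb N}$, and let $m\ge0$, $p\ge1$ be integers. There are $q\ge p$ and a map $\gamma:\Pi_b\to(m,\infty)$ with finite range that have the following property. For each $F\in\mathcal F$ there is $y:[p,q]\to\mathbb N$ such that every $x\in\Pi_b$ with $\gamma(x)\in F$ agrees with $y$ at some point of $[p,q]$.*

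*Proof* For $\{n\}\in\mathcal F$, let $\mathcal F[n]=\{F\subset(n,\infty)\mid F\cup\{n\}\in\mathcal F\}$, which is again compact. Under end-extension $\mathcal F$ is a well-founded tree, so it has an ordinal rank satisfying

$$\rho(\mathcal F)=\sup\{\rho(\mathcal F[n])+1\mid\{n\}\in\mathcal F\}.$$

By induction, the rank of a finite union is the maximum of the ranks. We prove the lemma by induction on $\rho(\mathcal F)$, for all $m$ and $p$ at once. If $\mathcal F=\{\emptyset\}$, take $q=p$ and $\gamma\equiv m+1$.

Let $\rho(\mathcal F)>0$. For every $l\ge0$, the compact family

$$\mathcal G_l=\{\emptyset\}\cup\bigcup\{\mathcal F[n]\mid n\le l,\ \{n\}\in\mathcal F\}$$

has smaller rank. Put $m_0=m$ and $q_0=p$. For $c=1,\dots,b(p)$ in turn, apply the induction hypothesis to $\mathcal G_{m_{c-1}}$ with the parameters $m_{c-1}$ and $q_{c-1}+1$. This gives $q_c$ and $\gamma_c$, and we put $m_c=\max\gamma_c$. Define

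$$q=q_{b(p)},\qquad\gamma(x)=\gamma_{x(p)}(x).$$

Fix $F\in\mathcal F$ and put $F_c=F\cap(m_{c-1},m_c]$. If all $F_c$ are empty, any $y$ will do. Otherwise let $c_0$ be the first index with $F_{c_0}\ne\emptyset$, take $n\in F_{c_0}$, and set $y(p)=c_0$. For $c>c_0$ we have $F_c\in\mathcal F[n]\subset\mathcal G_{m_{c-1}}$. On $(q_{c-1},q_c]$, let $y$ be the function that the induction hypothesis associates with $F_c$. Elsewhere define $y$ arbitrarily.

If $\gamma(x)\in F$ and $c=x(p)$, then $\gamma_c(x)\in F_c$, so $c\ge c_0$. If $c=c_0$, then $x(p)=y(p)$. If $c>c_0$, then $x$ and $y$ agree at a point of $(q_{c-1},q_c]$. □

**Theorem 3.6** *In every Banach space, (1) with $|A|<\operatorname{cof}(\mathcal M)$ implies that $\bar x$ is a strict local solution of $(P_S)$. That is, $\kappa(X)\ge\operatorname{cof}(\mathcal M)$.*

*Proof* By Lemma 3.3, it suffices to bound $\lambda(u)$ for a basic $u\in\mathcal W(X)$. Take $\Sigma$ from Lemma 3.4. Let $H$ consist of the functions $k\mapsto j+\max(\sigma(k)\cup\{1\})$, with $j\in\mathbb N$ and $\sigma\in\Sigma$. It contains a pointwise majorant of every element of $\mathbb N^{\mathbb N}$, so $\mathfrak d\le|H|\le\lambda(u)$.

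For each $b\in H$, apply Lemma 3.5 successively to $\mathcal F_1,\mathcal F_2,\dots$, with $m=0$, $p_1=1$ and $p_{k+1}=q_k+1$. We obtain maps $\gamma_{b,k}$ and a partition of $\mathbb N$ into intervals $[p_k,q_k]$. For $\sigma\in\Sigma$, define $y_{b,\sigma}\in\mathbb N^{\mathbb N}$ on $[p_k,q_k]$ as the function associated with $\sigma(k)$.

Given $x\in\mathbb N^{\mathbb N}$, choose $b\in H$ with $x\in\Pi_b$, and then $\sigma\in\Sigma$ capturing $k\mapsto\gamma_{b,k}(x)$. For every large $k$, the functions $x$ and $y_{b,\sigma}$ agree somewhere in $[p_k,q_k]$. Hence $\operatorname{non}(\mathcal M)\le|H|\,|\Sigma|\le\lambda(u)$, and Theorem 2.1(ii) applies. □

A sequence that does not generate a normal convex cone gives the largest possible value.

**Proposition 3.7** *If the convex cone $P$ generated by $u\in\mathcal W(X)$ is not normal, then $\lambda(u)=\mathfrak c$.*

*Proof* The set $B=(N_u\cap U_{X^*})-(N_u\cap U_{X^*})$ is convex, symmetric and weak* compact, and $N_u-N_u=\bigcup_kkB$. If $x,\,y-x\in P$ and $p,q\in N_u\cap U_{X^*}$, then

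$$(p-q)(x)\le-q(x)\le-q(y)\le\|y\|.$$

So $\varepsilon U_{X^*}\subset B$ would make $P$ normal with constant $1/\varepsilon$. Therefore $B$ is nowhere dense.

We choose $v_k\in X^*$ and $\delta_k>0$ recursively. The set

$$B_k=kB+\Big\{\sum_{j<k}\theta_jv_j\ \Big|\ \theta_j\in\{-1,0,1\}\Big\}$$

is closed, symmetric and nowhere dense. Take $v_k\notin B_k$ with $\|v_k\|\le2^{-k}\min\{1,\delta_1,\dots,\delta_{k-1}\}$, and put $\delta_k=d_{B_k}(v_k)$.

If $\theta\in\{-1,0,1\}^{\mathbb N}$ and $\theta_k\ne0$, then $\sum_j\theta_jv_j\notin kB$, because $\sum_{j>k}\|v_j\|<\delta_k$. Hence $\sum_{j\in I}v_j$ and $\sum_{j\in J}v_j$ can lie in the same translate of $N_u$ only if $I$ and $J$ have finite symmetric difference. Each translate thus accounts for countably many of the $\mathfrak c$ sets $I\subset\mathbb N$. □

### 3.2 The case of spaces with the weak Banach–Saks property

The first step of the next proof is the known link between Cesàro summability and uniform weak convergence; compare [9].

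**Theorem 3.8** *If $X$ has the weak Banach–Saks property, then (1) with $|A|<\operatorname{cof}(\mathcal N)$ implies that $\bar x$ is a strict local solution of $(P_S)$.*

*Proof* Let $u\in\mathcal W(X)$. We show that $\lambda(u)\ge\operatorname{cof}(\mathcal N)$. By the Erdős–Magidor theorem, we may assume that $u$ is basic and that the Cesàro means of each of its subsequences converge, necessarily to $0$.

For each $k$, the sizes of the sets in $\mathcal F_k$ are bounded. Otherwise, by deleting initial segments, we find nonempty $F_j\in\mathcal F_k$ with $\max F_j<\min F_{j+1}$ and $|F_j|\ge j\sum_{i<j}|F_i|$. Consider the subsequence indexed by $\bigcup_jF_j$. The norms of its Cesàro means at the ends of the sets $F_j$ have lower limit at least $4^{-k}$, a contradiction.

Choose a strictly increasing $h\in\mathbb N^{\mathbb N}$ with $|F|\le h(k)$ for $F\in\mathcal F_k$, and take $\Sigma$ from Lemma 3.4. Identify $\mathbb N$ with the set of finite sequences in $\mathbb N$. For $\sigma\in\Sigma$ and $h(k)\le i<h(k+1)$, let $\sigma'(i)$ be the set of $i$-th terms of the members of $\sigma(k)$ of length at least $i$. Put $\sigma'(i)=\emptyset$ for $i<h(1)$. Then $\sigma'$ is a slalom. If $\sigma$ captures $k\mapsto(g(1),\dots,g(h(k+1)))$, then $\sigma'$ captures $g$. Theorem 2.1(i) gives $\operatorname{cof}(\mathcal N)\le|\Sigma|\le\lambda(u)$. □

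We turn to the matching example.

**Lemma 3.9** *Let $u$ be a sequence of unit vectors and $\varepsilon\ge0$. If $\limsup x^*(u_n)\le\varepsilon$ for all $x^*\in U_{X^*}$, then $U_{X^*}\subset\hat\partial(d_{M_u}+2\varepsilon\|\cdot\|)(0)$.*

*Proof* Fix $x^*\in U_{X^*}$ and $\eta>0$. Since $0\in M_u$, only the points $z\in M_u$ with $\|z\|\le2\|x\|$ matter in computing $d_{M_u}(x)$. For small $x$, all these points satisfy $x^*(z)\le(\varepsilon+\eta)\|z\|$. Therefore $\|x-z\|\ge x^*(x)-2(\varepsilon+\eta)\|x\|$, and the claim follows. □

**Theorem 3.10** *Suppose that $u\in\mathcal W(X)$ generates a normal convex cone $P$ and that its closed linear span $Z$ has separable dual. Let*

$$f(x)=d_{M_u}(x)-\min\{\|x\|^2,1\},\qquad S=S_u,\qquad\bar x=0.$$

*Then $f$ is Lipschitz, $S$ is compact and convex, and (1) holds with $\mu=1/2$ and $|A|\le\operatorname{cof}(\mathcal N)$. However, $\bar x$ is not a local solution of $(P_S)$.*

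*Proof* We have $f(u_n/n)=-n^{-2}<f(0)$, and $U_{X^*}\subset\hat\partial f(0)$ by Lemma 3.9. It remains to find a suitable $A\subset U_{X^*}$.

Let $C$ be the normality constant and let $z^*\in Z^*$. The function $x\mapsto\sup\{z^*(v)\mid v,\,x-v\in P\}$ is superlinear on $P$ and at most $C\|z^*\|\|x\|$. As in Krein's classical decomposition theorem, the Hahn–Banach sandwich theorem gives $\pi(z^*)\in Z^*$ with

$$\|\pi(z^*)\|\le C\|z^*\|,\qquad\pi(z^*)(u_n)\ge\max\{0,z^*(u_n)\}\quad\text{for all }n.$$

For each $k$, let $(q_{k,j})_j$ be a dense sequence in $2^{-k}U_{Z^*}$. Let $\Sigma$ be a set of $\operatorname{cof}(\mathcal N)$ slaloms as in Theorem 2.1(i). Consider the functionals

$$\sum_{k\le m}q_{k,j_k}+\sum_{k>m}\ \sum_{j\in\sigma(k)}\pi(q_{k,j}),\qquad m,j_1,\dots,j_m\in\mathbb N,\quad\sigma\in\Sigma.\tag{2}$$

The double series converges absolutely and has norm at most $C\sum_{k>m}k2^{-k}$. Let $A$ consist of one norm-preserving extension to $X$ of each functional (2) of norm at most $1$. Then $|A|\le\operatorname{cof}(\mathcal N)$.

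Let $\|x^*\|\le1/2$. Write $x^*|_Z=\sum_kq_{k,g(k)}$, choosing $g(k)$ so that the remainder after $k$ terms has norm at most $2^{-k-1}$. Take $\sigma\in\Sigma$ capturing $g$, and put $j_k=g(k)$ in (2). For large $m$, the resulting functional is at least $x^*(u_n)$ at every $u_n$. It tends to $x^*|_Z$ as $m\to\infty$, so its norm is eventually at most $1$. Thus $x^*\in A+N_u$. □

**Corollary 3.11** *One has $\kappa(X)=\operatorname{cof}(\mathcal N)$ if $X$ is an infinite dimensional Hilbert space, $c_0$, $\ell_p$ with $1<p<\infty$, or $L_p[0,1]$ with $1\le p<\infty$. For every infinite dimensional Asplund space with the weak Banach–Saks property,*

$$\kappa(X)=\begin{cases}\operatorname{cof}(\mathcal N),&\text{if some }u\in\mathcal W(X)\text{ generates a normal convex cone},\\ \mathfrak c,&\text{otherwise}.\end{cases}$$

*Proof* For the first assertion, apply Theorems 3.8 and 3.10. As $u$, take an orthonormal sequence, the unit vector basis, or the Rademacher functions, which are equivalent in $L_p$ to the basis of $\ell_2$. The second assertion follows from the same theorems, Lemma 3.3 and Proposition 3.7. □

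We do not decide here whether the second alternative occurs. A space in which it does can contain no unconditional basic sequence.

**Corollary 3.12** *In an infinite dimensional Hilbert space, the statement "(1) with $|A|\le\aleph_1$ implies that $\bar x$ is a strict local solution" is independent of ZFC.*

*Proof* The statement is equivalent to $\operatorname{cof}(\mathcal N)>\aleph_1$. It is false under the continuum hypothesis and true under Martin's axiom with $\mathfrak c>\aleph_1$. □

Unlike Proposition 3.1, our sufficient conditions give no growth constant. This loss is unavoidable.

*Example 3.13* Let $X=\ell_2$, $\varepsilon\in(0,1)$ and $u_n=\varepsilon e_1+\sqrt{1-\varepsilon^2}\,e_{n+1}$. Take $S=S_u$, $f=d_{M_u}+2\varepsilon\|\cdot\|$, and a countable dense subset $A$ of $U_{X^*}$. Lemma 3.9 gives $A\subset\hat\partial f(0)$. If $\|x^*\|\le1/2$, the open set $x^*-\operatorname{int}N_u$ contains $x^*+e_1/4$, so it meets $A$. Hence (1) holds at $0$ with $\mu=1/2$. Since $f(u_n/n)=2\varepsilon/n$, the origin is not a strict local solution of any constant greater than $2\varepsilon$.

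### 3.3 The cases of the Lorentz and Tsirelson spaces

We now show that neither the Asplund property nor the weak Banach–Saks property can be removed from the formula in Corollary 3.11, as a theorem of ZFC.

Let $\tilde x$ denote the nonincreasing rearrangement of $(|x_i|)$. The Lorentz sequence space $\ell_{2,1}$ has the norm

$$\|x\|=\sum_i\big(\sqrt i-\sqrt{i-1}\big)\tilde x_i=\int_0^\infty|\{i\mid|x_i|>t\}|^{1/2}\,dt.\tag{3}$$

Its unit vector basis is weakly null and generates a normal convex cone. By [8, Proposition 4.e.3], a normalized block basis whose coefficients tend to $0$ has a subsequence equivalent to the basis of $\ell_1$.

**Theorem 3.14** *The space $\ell_{2,1}$ has the weak Banach–Saks property, and $\kappa(\ell_{2,1})=\mathfrak c$.*

*Proof* Let $u\in\mathcal W(\ell_{2,1})$. We may assume that $u$ is a normalized block basis. We claim that

$$\lim_{m\to\infty}\sup_n\|\tilde u_n1_{(m,\infty)}\|=0.$$

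Otherwise, along a subsequence, removing more and more of the largest coordinates of $u_n$ leaves blocks whose norms stay away from $0$. Their coefficients tend to $0$, since $\tilde u_n(i)\le i^{-1/2}$. A subsequence of these blocks is then equivalent to the basis of $\ell_1$. By unconditionality so is a subsequence of $u$, which is impossible.

Thus $\{\tilde u_n\}$ is relatively compact, and we may assume that $\sum_n\|\tilde u_n-v\|\le1$ for a unit vector $v$. In particular, $\inf_n\|u_n\|_\infty>0$. By (3), a sum of $r$ disjoint copies of $v$ has norm $\sqrt r$. Therefore

$$\Big\|\sum_{n\in F}u_n\Big\|\le2\sqrt{|F|}\quad\text{for every finite }F.\tag{4}$$

This gives the (well-known) first assertion.

Choose pairwise disjoint sets $I_t\subset\mathbb N$ with $|I_t|=4^k$ for $t\in\{0,1\}^k$, $k\in\mathbb N$. For $\beta\in\{0,1\}^{\mathbb N}$, put $\xi^\beta=\sum_k2^{-k}1_{I_{\beta|k}}$. The $i$-th largest term of $\xi^\beta$ is at most $2i^{-1/2}$, so $\sum_{n\in F}\xi_n^\beta\le4\sqrt{|F|}$ for every finite $F$. Choose $i_n$ with $|u_n(i_n)|=\|u_n\|_\infty$. By (3), the functional

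$$x_\beta^*(x)=\sum_n\xi_n^\beta\,\frac{x_{i_n}}{u_n(i_n)}$$

is bounded, and $x^*_\beta(u_n)=\xi_n^\beta$.

Suppose that $a+N_u$ contains $x_\beta^*$ for $r$ distinct sequences $\beta$. Take $k$ so large that their restrictions $\beta|k$ are distinct, and let $F$ be the union of the corresponding sets $I_{\beta|k}$. By (4),

$$r2^k\le\sum_{n\in F}a(u_n)\le2\|a\|\sqrt r\,2^k.$$

So $r\le4\|a\|^2$. Each translate of $N_u$ contains only finitely many $x_\beta^*$, whence $\lambda(u)=\mathfrak c$. Lemma 3.3 completes the proof. □

Let $T$ be Tsirelson's space in the Figiel–Johnson form [3]. It is reflexive and has a normalized $1$-unconditional basis $(e_n)$. We regard $T^*$ as a sequence space. By the Casazza–Odell theorem that $T$ is naturally isomorphic to the modified Tsirelson space [3, Chapter V], there is $C$ such that $\sum_{j\le r}\|x_j\|\le C\|\sum_{j\le r}x_j\|$ for all $r$ and all disjointly supported $x_1,\dots,x_r\in T$ vanishing on $[1,r]$. Splitting the coordinates according to where the maximum is attained, we get by duality

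$$\big\|\max_{j\le r}\xi^j\big\|\le C\max_{j\le r}\|\xi^j\|\tag{5}$$

for nonnegative $\xi^1,\dots,\xi^r\in T^*$ vanishing on $[1,r]$.

The next proof uses a variant of Hechler forcing. Its preservation argument is modelled on the standard ones for $\sigma$-centered forcing, for which see [2].

**Theorem 3.15** *It is consistent with ZFC that $\kappa(T)=\operatorname{cof}(\mathcal M)=\aleph_1<\operatorname{cof}(\mathcal N)$.*

*Proof* *Step 1: adding a majorant.* Let $Q\subset T^*$ be the countable set of finitely supported nonnegative rational vectors. The norm on $Q$ is the same in all forcing extensions. Let $\mathbb D$ consist of the pairs $(m,v)$, where $m\in\mathbb N$ and $v=(v_k)\in Q^{\mathbb N}$ satisfies $\|v_k\|\le1$ for all $k$ and $\sup_k2^k\|v_k\|<\infty$. A condition $(m',v')$ extends $(m,v)$ if $m'\ge m$, $v_k'=v_k$ for $k\le m$, and $v'_k\ge v_k$ for all $k$. A generic filter determines $w_k\in Q$, the common value of $v_k$ in its conditions with $m\ge k$. Put $d=\sum_k2^{-k}w_k\in T^*$.

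Let $\xi\in T^*$ belong to the ground model. Choose $n_1<n_2<\cdots$ with $\|\xi1_{[n_k,\infty)}\|<4^{-k}$, and $z_k\in Q$ with $z_k\ge2^k|\xi|1_{[n_k,n_{k+1})}$ and $\|z_k\|\le2^{-k}$. Any condition can be extended by replacing $v_k$ with $v_k+z_k$ for all sufficiently large $k$. Hence $w_k\ge z_k$ for large $k$, and $\xi\le d+q$ for some $q\in Q$.

*Step 2: compatibility.* Put $\delta=1/(C+2)$. For $l\in\mathbb N$ and $s\in Q^l$, let $\mathbb D_s$ be the set of conditions with $m\le l$, $(v_1,\dots,v_l)=s$, and $\|v_k\|\le\delta2^{l-k}$ for $k>l$. These countably many sets cover $\mathbb D$. We claim that among any $R(r)=r^{r^2+1}$ conditions in $\mathbb D_s$, some $r$ have a common extension.

The $r^2$ numbers $v_k(n)$ with $l<k\le l+r$ and $n\le r$ lie in $[0,\delta]$. By the pigeonhole principle, there are $r$ conditions for which these numbers agree to within $\delta/r$. Let $\bar v_k$ be the coordinatewise maximum of their $k$-th terms. For $l<k\le l+r$, the part of $\bar v_k$ on $[1,r]$ has norm at most $2\delta$, and the rest has norm at most $C\delta$ by (5). For $k>l+r$, we have $\|\bar v_k\|\le r\delta2^{l-k}\le1$. So $(l,\bar v)$ is a common extension.

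*Step 3: iteration.* Start from a model containing a set $L\subset\mathbb N^{\mathbb N}$ of size $\aleph_2$ whose uncountable subsets are all nonmeager. Such a set is obtained by adding $\aleph_2$ Cohen reals. Let $(\mathbb P_\alpha)_{\alpha\le\omega_1}$ be the finite support iteration of $\mathbb D$.

Call an indexed family of conditions *good* if for every $r$ there is $R$ such that any $R$ of its members include $r$ with a common extension. We show by induction that every uncountable family in $\mathbb P_\alpha$ has an uncountable good subfamily. In doing so we may replace conditions by extensions.

At a successor stage, consider conditions $(p_i,\dot q_i)$. After extending and thinning out, we may assume that $(p_i)$ is good and that, for one fixed $s$, each $p_i$ forces $\dot q_i\in\dot{\mathbb D}_s$. Sufficiently many indices include $R(r)$ for which the $p_i$ have a common extension $p$. By Step 2, an extension of $p$ specifies $r$ of these indices and forces their $\dot q_i$ to have a common extension.

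At a limit stage $\alpha$, thin out so that the supports form a $\Delta$-system with root contained in some $\beta<\alpha$, and the restrictions to $\beta$ form a good family. The remaining parts of the supports are disjoint, so the family itself is good.

In particular, $\mathbb P_{\omega_1}$ satisfies the countable chain condition. Cardinals are preserved, and every element of $T^*$ in the final model appears at an intermediate stage. Let $d_\alpha$ be the vector added at stage $\alpha$. By Step 1, the set $\{d_\alpha+q\mid\alpha<\omega_1,\ q\in Q\}$ is cofinal in $T^*$. Thus $\lambda((e_n))\le\aleph_1$, and Lemma 3.3 and Theorem 3.6 give $\kappa(T)=\operatorname{cof}(\mathcal M)=\aleph_1$.

*Step 4: $\operatorname{cof}(\mathcal N)$ remains large.* Work in the starting model and let $\dot\sigma$ be a name for a slalom. We claim that only countably many $g\in L$ are forced by some condition to be captured by $\dot\sigma$. Otherwise there are $k_0$, an uncountable $L'\subset L$ and a good family $(p_g)_{g\in L'}$ such that $p_g$ forces $g(k)\in\dot\sigma(k)$ for all $k\ge k_0$. Being nonmeager, $L'$ is not contained in a $\sigma$-compact set. Hence $\{g(k)\mid g\in L'\}$ is infinite for some $k\ge k_0$. By goodness, some $k+1$ conditions $p_g$ with distinct values $g(k)$ have a common extension. It forces $|\dot\sigma(k)|>k$, a contradiction.

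So in the final model any $\aleph_1$ slaloms capture at most $\aleph_1$ members of $L$. Theorem 2.1(i) gives $\operatorname{cof}(\mathcal N)\ge\aleph_2$. □

## 4 Vectorial case

Let $Y$ be a normed space ordered by a pointed closed convex cone $K\ne\{0\}$. For $f:X\to Y$ and a closed convex set $S\subset X$, consider

$$(P_V)\qquad\min f(x),\quad x\in S.$$

Three continuous convex scalarizing functions $\psi$ are used in [5]:

- $\psi=d_{-K}$;
- $\psi=\varphi_e$, where $e\in\operatorname{int}K$ and $\varphi_e(y)=\inf\{t\in\mathbb R\mid y\in te-K\}$;
- $\psi=d_{-K-e}$, where $e\in K\setminus\{0\}$.

Call $\bar x\in S$ *$\psi$-strict* if it is a strict local solution for the scalar function $\psi(f(\cdot)-f(\bar x))$ on $S$. The first two choices give the local strict solutions of $(P_V)$ [5, Definition 4.1 and Lemma 4.5]. The third gives the local $e$-strict solutions introduced for non-solid cones in [5, Section 4.2]. The analogue of (1) is

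$$\mu U_{X^*}\subset A+N(S,\bar x),\qquad A\subset\bigcup_{y^*\in\partial\psi(0)}\hat\partial(y^*\circ f)(\bar x),\qquad\mu>0,\tag{6}$$

where $\partial\psi$ is the subdifferential of convex analysis. The sufficient conditions in [5, Theorems 4.8 and 4.10] assume that $f$ is $K$-convex. For a local conclusion, a bound on $|A|$ can replace this assumption, and the optimal bound does not depend on $Y$, $K$ or $\psi$.

**Theorem 4.1** *Fix $Y$, $K$ and one of the functions $\psi$ above. If (6) holds with $|A|<\kappa(X)$, then $\bar x$ is $\psi$-strict. If $\kappa(X)\ne\infty$, there is a problem $(P_V)$ for which (6) holds with $|A|=\kappa(X)$ at a point that is neither $\psi$-strict nor a local Pareto solution.*

*Proof* Put $g=\psi(f(\cdot)-f(\bar x))$. For $y^*\in\partial\psi(0)$ we have $g(x)-g(\bar x)\ge y^*(f(x)-f(\bar x))$ for all $x$. Hence $A\subset\hat\partial g(\bar x)$, and the first assertion follows from Definition 3.2.

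For the second assertion we need $e\in K\setminus\{0\}$ and $y^*\in\partial\psi(0)$ with $y^*(e)>0$. If $\psi=d_{-K}$, take any $e\in K\setminus\{0\}$. Then $\psi$ is sublinear and $\psi(e)>0$, so the Hahn–Banach theorem provides $y^*$. In the other two cases $\psi(-e)<\psi(0)$, so every $y^*\in\partial\psi(0)$ will do.

Choose $u\in\mathcal W(X)$ with $\lambda(u)=\kappa(X)$. Let $f_0$, $S_u$ and $A$ be the scalar example from the proof of Lemma 3.3, with $|A|=\kappa(X)$. Define $f(x)=f_0(x)\,e/y^*(e)$. Then $y^*\circ f=f_0$, so (6) holds at $\bar x=0$. On the other hand, $f(u_n/n)-f(0)\in-K\setminus\{0\}$ for every $n$, and $\psi\le\psi(0)$ on $-K$. Thus $0$ is neither a local Pareto solution nor $\psi$-strict. □

In particular, (6) is sufficient in every Banach space when $A$ is countable. In an infinite dimensional Hilbert space, its sufficiency for $|A|\le\aleph_1$ is independent of ZFC.

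## References

1. Alspach, D.E., Argyros, S.: Complexity of weakly null sequences. Diss. Math. **321**, 1–44 (1992)
2. Bartoszyński, T., Judah, H.: Set Theory: On the Structure of the Real Line. A K Peters, Wellesley (1995)
3. Casazza, P.G., Shura, T.J.: Tsirelson's Space. Lecture Notes in Mathematics, vol. 1363. Springer, Berlin (1989)
4. Domínguez Corella, A.: On the geometry of sharp minima. arXiv:2605.24766 (2026)
5. Durea, M.: Remarks on strict efficiency in scalar and vector optimization. J. Glob. Optim. **47**, 13–27 (2010)
6. Erdős, P., Magidor, M.: A note on regular methods of summability and the Banach–Saks property. Proc. Am. Math. Soc. **59**, 232–234 (1976)
7. Fremlin, D.H.: The partially ordered sets of measure theory and Tukey's ordering. Note Mat. **11**, 177–214 (1991)
8. Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces I: Sequence Spaces. Springer, Berlin (1977)
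9. Mercourakis, S.: On Cesàro summable sequences of continuous functions. Mathematika **42**, 87–104 (1995)
10. Miller, A.W., Steprāns, J.: The number of translates of a closed nowhere dense set required to cover a Polish group. Ann. Pure Appl. Logic **140**, 52–59 (2006)
11. Szlenk, W.: Sur les suites faiblement convergentes dans l'espace $L$. Studia Math. **25**, 337–341 (1965)
12. Uderzo, A.: On the variational behaviour of functions with positive steepest descent rate. arXiv:1410.2484 (2014)
13. Ward, D.E.: Characterizations of strict local minima and necessary conditions for weak sharp minima. J. Optim. Theory Appl. **80**, 551–571 (1994)
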